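# A Short Proof that Bandit Learnability can be Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Yang (2023) exhibited a class of reward functions on the real line whose learnability in the noise-free bandit setting can be neither proved nor refuted in ZFC. Their argument passes through EMX learning and monotone compression schemes. We give a short direct proof of their theorem, in the same model and against arbitrary randomized learners.

Each of our reward functions hides a finite tuple of reals, and pays 1 for naming a countable list that contains half of them. Under the Continuum Hypothesis, reading one random entry suffices to name such a list with probability at least $1/2$. If the continuum is at least $\aleph_\omega$, every learner with a fixed budget fails almost surely on some tuple. The only results we quote are the classical consistency theorems for the size of the continuum. The same argument shows that no-regret learnability is undecidable.

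**Keywords:** Bandits, Learnability, Undecidability, Continuum Hypothesis, Regret

## 1. Introduction

In binary classification, a single parameter, the VC dimension, tells us which classes can be learned (Vapnik and Chervonenkis, 1974). One would like an equally general answer for bandits.

A *bandit problem* consists of a set $\mathcal X$ of arms and a known class $\mathcal F$ of reward functions $\mathcal X\to[0,1]$. A learner faces an unknown $f^\star\in\mathcal F$, and observes the exact value $f^\star(x)$ whenever it pulls an arm $x$. Following Hanneke and Yang (2023), we call $(\mathcal X,\mathcal F)$ *learnable* if, for every $\epsilon\in(0,1)$, some possibly randomized learner makes at most $M(\epsilon)<\infty$ adaptive pulls and returns an arm $\hat x$ with

$$\mathbb E f^\star(\hat x)\ \ge\ \sup_x f^\star(x)-\epsilon\qquad\text{for every }f^\star\in\mathcal F .$$

The problem is *no-regret learnable* if some algorithm, pulling arms $x_1,x_2,\ldots$, keeps the regret $T\sup_x f^\star(x)-\mathbb E\sum_{t\le T}f^\star(x_t)$ below a bound $\mathcal R(T)=o(T)$ that does not depend on $f^\star$.

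Hanneke and Yang showed that, for a particular explicitly defined class, both properties are independent of ZFC. They obtained this by a delicate two-way reduction between their bandit problem and the EMX ("estimating the maximum") problem of Ben-David, Hrubeš, Moran, Shpilka, and Yehudayoff (2019). This leaves a natural question:

> *Can the undecidability be seen directly in a bandit problem?*

**Main Result and Interpretation:** We show that it can. As in the original theorem, it matters that the class is concrete, since a definition that branches on the Continuum Hypothesis (CH) would give independence trivially. Our class is indexed by finite tuples $w$ of reals, and the map $(w,x)\mapsto f_w(x)$ is an explicit Borel function. Its definition mentions no cardinals or well-orderings. The axioms enter only in determining which learners exist.

### 1.1. Main Results

We prove the main theorem of Hanneke and Yang (2023, Theorem 1) in the following form.

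**Theorem 1** *Let $\mathcal X=\mathbb R$, and let $\mathcal F$ be the class defined by (1) below. If ZFC is consistent, then it neither proves nor refutes that $(\mathcal X,\mathcal F)$ is learnable.*

**Undecidability of No-Regret Learnability:** The original paper obtains the regret version from a general equivalence between the two notions of learnability. For our class it can be read off from the proof.

**Corollary 2** *Under CH, some algorithm for $(\mathbb R,\mathcal F)$ has regret at most $4$ at every horizon. If $2^{\aleph_0}\ge\aleph_\omega$, every algorithm has worst-case regret at least $T/2$ at every horizon $T$. Hence, if ZFC is consistent, no-regret learnability of $(\mathbb R,\mathcal F)$ is independent of ZFC.*

**The Exact Threshold:** Although Theorem 1 does not need it, we also check that our class is learnable in exactly the same circumstances as the original one.

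**Theorem 3** *The problem $(\mathbb R,\mathcal F)$ is learnable if and only if $2^{\aleph_0}<\aleph_\omega$.*

### 1.2. Comparison to the Original Proof

The proof of Hanneke and Yang (2023) is the only earlier proof known to us. It attaches a family of reward functions to each countably supported distribution. In one direction, it turns an EMX learner into a bandit learner by simulating samples up to a small total variation error. In the other, it turns a bandit learner into a monotone compression scheme, using simulated rewards, a random permutation, and several pigeonhole arguments. It then invokes two results of Ben-David et al. (2019): the equivalence of EMX learnability with compressibility, and the independence of EMX learnability from ZFC. Our proof uses neither reduction and neither of these results.

We do keep several of Hanneke and Yang's ideas. Some arms display hidden points as their rewards, an arm announces how many points there are, and other arms stand for sets of guesses. The idea of coupling two runs until an unseen point is guessed is also theirs. Our contribution is to change the construction, as explained in Section 2, so that these ideas give a short complete argument.

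### 1.3. Comparisons to Other Works on Learnability Under ZFC

The set theory we use is classical. The use of countable initial segments under CH goes back to Sierpiński (1934), and underlies the dart-throwing argument of Freiling (1986). Lemma 5 is a form of one direction of Kuratowski's (1951) characterization of the cardinals $\aleph_n$, and we prove it in full. Lietz and Winkel (2024) study closely related hat-guessing games. Ben-David et al. (2019) brought such arguments, and the threshold $\aleph_\omega$, into learning theory.

Brukhim, Pacchiano, Dudík, and Schapire (2025) give a simple proof that no dimension of finite character characterizes bandit learnability. Their result is a theorem of ZFC and does not assert independence. Ben-David, Mansouri, and Mehrotra (2026) prove an independence result without EMX, using the Erdős–Rado theorem. It concerns deterministic proper learning from positive examples, and their class is provably learnable once randomization is allowed.

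## 2. Outline of the Proof of Undecidability

A reward function hides reals $w_1,\ldots,w_{2n}$. The learner can read any one entry with one pull, but $n$ may be far larger than its budget. It wins by naming a countable list that contains at least half of the entries. Thus it must guess numbers it has never seen.

Under CH, the reals can be ordered so that each has only countably many predecessors. The learner reads a random entry and lists everything up to it. This wins whenever the entry lies in the upper half of the tuple.

If the continuum is large, we ask what the learner would guess if $w_i$ were replaced by $0$. Only countably many numbers would be guessed with positive probability. We choose the tuple so that every $w_i$ avoids the corresponding countable set. Then, almost surely, the learner never lists an entry it has not read.

Three features of the construction keep the argument short.

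- *Tuples replace distributions.* There is no sampling process to simulate or approximate.
- *Countable lists replace finite sets.* The learner under CH then needs only one initial segment. In the lower bound, we can exclude every guess of positive probability at once, so no probability estimates are needed.
- *A list pays either 0 or 1.* All unsuccessful lists receive the same reward, so runs on neighboring tuples can be compared directly.

### 2.1. Outline of the Paper

Section 3 contains the whole proof of Theorem 1. Sections 4 and 5 prove Corollary 2 and Theorem 3, and Section 6 poses two questions.

## 3. Independence from ZFC

We use the learners of Hanneke and Yang (2023, Section 3.1 and footnote 4). A learner with budget $M$ draws a seed from an arbitrary probability space and names arms $x_1,\ldots,x_{M+1}$. Each arm is an arbitrary function of the seed and of the earlier arms and rewards. The first $M$ arms are pulled and the last is returned. A learner that stops early is padded with pulls it ignores.

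For each fixed $f^\star\in\mathcal F$, every $x_t$ must be a random variable. The $\sigma$-algebra on $\mathbb R$ may be any one containing the Borel sets, such as the Lebesgue $\sigma$-algebra or the power set.

### 3.1. Constructing the Bandit Problem

We first let each negative real encode a list. Let $b_m(x)=\lfloor 2^m x\rfloor \bmod 2$ be the $m$-th binary digit of $x-\lfloor x\rfloor$, and define the Borel functions

$$\pi_j(x)=\sum_{k\ge1}2^{-k}\,b_{2^j3^k}(x),\qquad j\ge1 .$$

Put $L(x)=\{\pi_j(x):j\ge1\}$ for $x<0$, and $L(x)=\emptyset$ for $x\ge0$. Every nonempty countable set $\{y_1,y_2,\ldots\}\subseteq[0,1]$ equals $L(x)$ for some $x\in[-1,0)$: place the $k$-th binary digit of $y_j$ in position $2^j3^k$ of $x+1$, and zeros in all other positions.

Let $W=[0,1/2]$. For $n\ge1$ and $w\in W^{2n}$, say that an arm $x$ *wins for* $w$ if $w_i\in L(x)$ for at least $n$ indices $i$. Only negative arms can win. Define

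$$
f_w(x)=\begin{cases}
1/(2n)&\text{if }x=0,\\
w_x&\text{if }x\in\{1,\ldots,2n\},\\
1&\text{if }x\text{ wins for }w,\\
0&\text{otherwise,}
\end{cases}
\qquad\quad
\mathcal F=\{f_w: n\ge1,\ w\in W^{2n}\}.
\tag{1}
$$

Some arm lists all the entries of $w$, so $\sup_x f_w(x)=1$. Every arm that does not win pays at most $1/2$.

### 3.2. Learnability and the Size of the Continuum

**Theorem 4**

**(a)** *If $2^{\aleph_0}=\aleph_1$, then $(\mathbb R,\mathcal F)$ is learnable with $M(\epsilon)=1+2\lceil\log_2(1/\epsilon)\rceil$.*

**(b)** *If $2^{\aleph_0}\ge\aleph_\omega$, then for every learner with a finite budget $M$ there is an $f_w\in\mathcal F$ on which, almost surely, all of $x_1,\ldots,x_{M+1}$ pay at most $1/2$.*

Part (b) needs one counting lemma, in the manner of Kuratowski (1951). Write $w^{(i)}$ for the tuple $w$ with its $i$-th entry replaced by $0$.

**Lemma 5** *Let $N\geq 1$ be an integer with $2^{\aleph_0}\ge\aleph_N$, and assign a countable set $C(v)$ to each $v\in W^N$. Then some $w\in W^N$ satisfies $w_i\notin C(w^{(i)})$ for all $i$.*

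**Proof** Take sets $W_1,\ldots,W_N\subseteq W$ with $|W_i|=\aleph_i$. We choose $w_N,w_{N-1},\ldots,w_1$ in this order. Given $w_{i+1},\ldots,w_N$, the set

$$\bigcup_{v_1\in W_1,\ \ldots,\ v_{i-1}\in W_{i-1}}C(v_1,\ldots,v_{i-1},0,w_{i+1},\ldots,w_N)$$

is a union of at most $\aleph_{i-1}$ countable sets (a single one when $i=1$). It therefore has size less than $\aleph_i$, and we pick $w_i\in W_i$ outside it. Since the later choices satisfy $w_j\in W_j$, the set $C(w^{(i)})$ is one of those that $w_i$ avoids. ∎

**Proof of Theorem 4** (a) By CH, $W$ has a well-ordering $\preceq$ in which each set $\{z\in W:z\preceq y\}$ is countable. For each $y\in W$, fix an arm $a(y)$ whose list is this set.

The learner first pulls arm $0$ to learn $n$. A *trial* consists of drawing $I$ uniformly from $\{1,\ldots,2n\}$, pulling arm $I$ to read $w_I$, and then pulling $a(w_I)$.

Sort the indices so that their entries are $\preceq$-nondecreasing. If $I$ is among the last $n$ indices, then $L(a(w_I))$ contains the entries at the first $n$, so $a(w_I)$ wins. Thus a trial finds an arm of reward $1$ with probability at least $1/2$.

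The learner runs $m=\lceil\log_2(1/\epsilon)\rceil$ independent trials and returns the best arm it has pulled. Its expected reward is at least $1-2^{-m}\ge1-\epsilon$. For fixed $w$, the run is a function of $m$ random indices from a finite set, so it is measurable.

(b) Fix the learner and let $n=M+2$. For $v\in W^{2n}$, let $x_t(v)$ be the $t$-th arm it names when the reward function is $f_v$. All these runs share one seed. Define

$$C(v)=\bigl\{y:\ \mathbb P\bigl(y\in L(x_t(v))\bigr)>0\text{ for some }t\le M+1\bigr\}.$$

Each $y\in C(v)$ is an atom of one of the countably many real random variables $\pi_j(x_t(v))$. A real random variable has at most countably many atoms, so $C(v)$ is countable. Let $w$ be given by Lemma 5 with $N=2n$. Then, almost surely,

$$w_i\notin L\bigl(x_t(w^{(i)})\bigr)\qquad\text{for all }i\le2n\text{ and }t\le M+1. \tag{2}$$

Fix a seed for which (2) holds. Call an index $i\in\{1,\ldots,2n\}$ *unread at time* $t$ if it is not among $x_1(w),\ldots,x_{t-1}(w)$. We prove the following by induction on $t\le M+1$:

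> For every $i$ unread at time $t$, the runs on $w$ and $w^{(i)}$ have the same arms and rewards before time $t$.

This is vacuous for $t=1$. Suppose it holds at time $t$, and let $x=x_t(w)$. For each unread $i$ we have $x=x_t(w^{(i)})$, so $w_i\notin L(x)$ by (2).

At most $M$ indices have been read. Counting by index, $L(x)$ therefore contains at most $M$ entries of $w$, and so at most $M+1<n$ entries of any $w^{(i)}$. Thus $x$ wins for none of these tuples. By (1), it follows that $f_w(x)=f_{w^{(i)}}(x)$ for every $i\ne x$. If $t\le M$, this gives the claim at time $t+1$.

The argument also showed, for each $t\le M+1$, that $x_t(w)$ does not win for $w$. Hence each of these arms pays at most $1/2$. ∎

It remains to quote the consistency theorems of Gödel (1940) and Cohen (1963), on which the original proof also rests. For the form below, see Kunen (1980, Chapters VI and VII).

**Lemma 6** *If ZFC is consistent, then so are $\mathrm{ZFC}+(2^{\aleph_0}=\aleph_1)$ and $\mathrm{ZFC}+(2^{\aleph_0}=\aleph_{\omega+1})$.*

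**Proof of Theorem 1** By Theorem 4(a), the first theory in Lemma 6 proves that $(\mathbb R,\mathcal F)$ is learnable. By Theorem 4(b), the second proves that no finite budget suffices for any $\epsilon<1/2$. Both theories are consistent, so ZFC neither refutes nor proves learnability. ∎

**Remark 7** One may prefer to assume only that the $\sigma$-algebra makes the reward functions measurable. In that case, add to $\mathcal F$ the single function $g$ with $g(0)=1$ and $g(x)=1/(1+e^x)$ for $x\neq0$. Measurability of $g$ forces all intervals, and hence all Borel sets, to be measurable. The learner in (a) recognizes $g$ on its first pull and returns arm $0$. Part (b) is unaffected.

## 4. Undecidability of No-Regret Learnability

**Proof of Corollary 2** Under CH, pull arm $0$, run the trials of Theorem 4(a) until an arm pays $1$, and then pull that arm forever. If $K$ trials are used, then $2K$ pulls pay less than $1$. Since $\mathbb EK\le2$, the regret is at most $4$.

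If $2^{\aleph_0}\ge\aleph_\omega$, apply Theorem 4(b) to the first $T$ pulls of any algorithm. For some $f_w$ they almost surely all pay at most $1/2$, so the regret is at least $T/2$. Independence follows from Lemma 6. ∎

## 5. The Exact Threshold for Learnability

The learner below passes to an initial segment several times. The iteration and its leave-one-out analysis are adapted from Ben-David et al. (2019).

**Proof of Theorem 3** By Theorem 4(b), it suffices to give a learner when $2^{\aleph_0}=\aleph_k$ for an integer $k\ge1$. For each $A\subseteq W$, fix a well-ordering $\preceq_A$ of least possible order type. If $A$ is uncountable, each set $\{z\in A:z\preceq_A y\}$ has smaller cardinality than $A$.

Let $m=\lceil2k/\epsilon\rceil$. The learner pulls arm $0$ and sets $A_0=W$. In stage $j=1,\ldots,k$, it reads the entries at $m$ fresh independent uniform indices, and sets

$$A_j=\{z\in A_{j-1}:\ z\preceq_{A_{j-1}}y\text{ for some }y\in A_{j-1}\text{ read in stage }j\}.$$

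By induction, $|A_j|\le\aleph_{k-j}$. So $A_k$ is countable, and the learner returns an arm whose list is $A_k\cup\{0\}$. It makes $1+km$ pulls, and is measurable for the same reason as in Theorem 4(a).

Let $J$ be a further independent uniform index. Given $A_{j-1}$, the value $w_J$ and the $m$ values read in stage $j$ are i.i.d. If $w_J\in A_{j-1}\setminus A_j$, then $w_J$ is strictly the $\preceq_{A_{j-1}}$-largest of those among these $m+1$ values that lie in $A_{j-1}$. By symmetry, this has probability at most $1/(m+1)$.

Summing over $j$, the expected fraction of indices $i$ with $w_i\notin A_k$ is at most $k/(m+1)$. The returned arm wins unless this fraction exceeds $1/2$. By Markov's inequality, that happens with probability at most $2k/(m+1)\le\epsilon$. ∎

## 6. Open Problems

**Equivalence with the Continuum Hypothesis:** In Theorem 4(b), defeating a larger budget calls for a larger $\aleph_N$, which is why the threshold is $\aleph_\omega$.

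> *Is there a class, Borel-parametrized by reals, that is learnable if and only if CH holds?*

**Binary-Valued Rewards:** Our learner extracts an entire real number from one pull, so the construction does not address the question of Hanneke and Yang (2023) about rewards in $\{0,1\}$.

> *Is there an equally concrete class of binary-valued reward functions whose learnability is independent of ZFC?*
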